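# ON THE BEST POSSIBLE DISCRETIZATION OF LIPSCHITZ DISCRETE–TIME CONTROL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many samples of the data a deterministic algorithm needs in order to approximate the optimal discounted cost of a system $x_{t+1}=f(x_t,u_t,w_t)$. The data are Lipschitz continuous, the controls range over a cube, and the noise is absent or has a known density. For dynamics that are nonexpansive in a given norm, we prove upper and lower bounds that depend jointly on the accuracy and the discount factor. They agree within a constant factor for all $\ell_p$ norms, and within a logarithmic factor for every norm. The answer involves the volume of the largest thin cap of the dual unit ball. For the sup-norm, uniform grids can use too many samples by a factor of $1/(1-\alpha)$, where $\alpha$ is the discount factor, and it is optimal to sample only on the walls of a coarse grid. We also find the order of the best possible error for every fixed expansion rate.

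## 1. INTRODUCTION AND SUMMARY

This paper is concerned with the information needed to solve a discounted control problem whose dynamics are given by an equation
$$x_{t+1}=f(x_t,u_t,w_t).\tag{1.1}$$
The state, the control and the noise have dimensions $n\ge1$, $m\ge1$ and $d\ge0$. The noise has a known density $Q(w|x,u)$. We wish to approximate, within $\epsilon$, the solution $J^*$ of
$$J(x)=\min_u\Big[g(x,u)+\alpha\int J\big(f(x,u,w)\big)\,Q(w|x,u)\,dw\Big],\tag{1.2}$$
using as few values of $f$ and $g$ as possible. Throughout, $H=1/(1-\alpha)$ and $s=n+m+d$.

Chow and Tsitsiklis ([8], [9]) treated problems specified by a Lipschitz transition density. They showed that $\Theta((H^2/\epsilon)^{2n+m})$ samples are necessary and sufficient, and that a uniform grid is optimal. Their results do not cover Eq. (1.1), where the next state may have no density. In Section 9.6 of [9], they asked for the best possible discretization error for such systems, deterministic ones included, and for algorithms that are optimal or nearly so.

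Let $L$ be the Lipschitz constant of $f$ with respect to the state, in some fixed norm. Suppose first that $L\le1$, and put $\tau=1/(1-\alpha L)$. If $Q$ does not depend on $(x,u)$, standard estimates (see e.g. [11], [15]) show that a uniform grid with $O((H\tau/\epsilon)^s)$ points suffices. One might expect this count to be optimal, by analogy with [9].

Our main result is that it can be reduced, and by how much. Let $v(\tau)$ be the volume of the largest cap of depth $1/\tau$ of the dual unit ball. For deterministic algorithms, adaptive or not, the number of samples required is of order
$$\Big(\frac{H\tau}{\epsilon}\Big)^{s}v(\tau).\tag{1.3}$$
If the noise density may depend on the state, $H\tau$ is replaced by $H^2\tau$. The bounds assume that $\epsilon$ is small, that $L$ is bounded away from zero, and that the bound on the other Lipschitz constants is large enough. For a general norm, the upper bound has an extra factor $\log(2\tau)$. For $\ell_p$ norms it does not, and for $L=1$ we obtain the following orders.

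| | sup-norm | Euclidean norm |
|---|---|---|
| no noise, or independent noise | $H^{2s-1}/\epsilon^s$ | $H^{2s-(n+1)/2}/\epsilon^s$ |
| state-dependent noise | $H^{3s-1}/\epsilon^s$ | $H^{3s-(n+1)/2}/\epsilon^s$ |

The saving has a simple source. Suppose that two nonexpansive maps agree at a sample point $z$. Then the first map at $x$ and the second at $y$ differ by at most $\|x-z\|+\|z-y\|$. Errors therefore accumulate slowly if some sample point lies almost *between* any two distant states. This takes fewer points than having a sample *near* every state.

For each fixed $L>1$, we show that uniform grids are optimal, and that the best error attainable with $N$ samples is of order $\sum_t\alpha^t\min\{1,N^{-1/s}L^t\}$. For deterministic systems, our sample lower bounds also hold for randomized algorithms.

The sharp bounds concern samples. For the sup-norm, we give a multigrid algorithm whose operation count is optimal in its dependence on $\epsilon$. It exceeds the number of samples by a factor of $O(H\tau)$ when $L\le1$, and $O(H)$ when $L>1$.

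**Outline of the paper**

In Section 2, we collect some facts about norms, and state our assumptions and our model of computation.

In Section 3, we construct the sample sets and bound the discretization error.

In Section 4, we construct problems that agree on a given sample set but have different optimal costs.

In Section 5, we combine these bounds, show that uniform grids are not optimal, and compare with earlier work.

In Section 6, we count the operations of a multigrid algorithm.

Section 7 lists the questions that remain open.

## 2. THE CONTROL PROBLEM

### 2.1. Norms and Caps

We fix a norm $\|\cdot\|$ on $\mathbb R^n$, scaled so that $\|x\|_\infty\le\|x\|$. For controls and noise values, $|\cdot|$ is the sup-norm. Let $B^*$ be the set of linear functionals $k$ such that $k(x)\le\|x\|$ for all $x$. For $\tau\ge1$ and a unit vector $e$, define
$$\Gamma(e)=\{k\in B^*\mid k(e)\ge1-1/\tau\},\qquad v(\tau)=\max_{\|e\|=1}\operatorname{vol}\Gamma(e).$$
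The width of the cap $\Gamma(e)$ in the direction $y$ is
$$|y|_e=\max_{k,k'\in\Gamma(e)}(k-k')(y).$$

By John's theorem [12], there are a functional $\ell$ and an ellipsoid $\mathcal E$ centered at the origin, both depending on $e$ and $\tau$, such that
$$\ell+\mathcal E\subset\Gamma(e)\subset\ell+n\mathcal E.\tag{2.1}$$
We write $\|y\|_{\mathcal E}=\max_{k\in\mathcal E}k(y)$.

**Lemma 2.1:**

a) We have $|e|_e=1/\tau$, and $\|y\|\le\tau|y|_e$ for all $y$.

b) We have $2\|y\|_{\mathcal E}\le|y|_e\le2n\|y\|_{\mathcal E}$. The ellipsoid $\{\|y\|_{\mathcal E}\le1\}$ has volume $\Theta(1/\operatorname{vol}\Gamma(e))$.

c) If $|y|_e\le1/\tau$, then $\|e+y\|+\|e-y\|\le2+1/\tau$.

**Proof:** Choose $k_0\in B^*$ with $k_0(e)=1$. As $k$ ranges over $\Gamma(e)$, the values $k(e)$ fill the interval $[1-1/\tau,1]$. Also, $\Gamma(e)$ contains $(1-\frac1{2\tau})k_0+\frac1{2\tau}B^*$, whose width in the direction $y$ is $\|y\|/\tau$. This proves (a).

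Part (b) follows from Eq. (2.1), because the product of the volumes of an ellipsoid and of its polar depends only on $n$.

For (c), let $k,k'\in B^*$, $a=2-k(e)-k'(e)$, and $\theta=\max\{1,\tau a\}$. Both $k_0+(k-k_0)/\theta$ and $k_0+(k'-k_0)/\theta$ lie in $\Gamma(e)$. Hence $(k-k')(y)\le\theta/\tau$, and
$$k(e+y)+k'(e-y)\le2-a+\max\{1/\tau,a\}\le2+1/\tau.$$
Now maximize over $k$ and $k'$. **q.e.d.**

We call the norm *standard* if it is polyhedral or an $\ell_p$ norm. We set $q=1$ for polyhedral norms, which include $\ell_1$ and $\ell_\infty$. We set $q=\min\{p,2\}$ for $1<p<\infty$. There is then a constant $c$ such that
$$\|e+y\|+\|e-y\|\le2+c\|y\|^q\quad\text{whenever }\|e\|=1.\tag{2.2}$$
For $q=1$ this is the triangle inequality. For $q>1$ it is the classical smoothness estimate for $\ell_p$ (see [3]). Define
$$\nu=1+(n-1)(1-1/q).\tag{2.3}$$

**Lemma 2.2:** For every norm, $v(\tau)=O(1/\tau)$ and $v(\tau)=\Omega(\tau^{-(n+1)/2})$. For a standard norm, $v(\tau)=\Omega(\tau^{-\nu})$.

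**Proof:** Every cap lies in a slab of thickness $O(1/\tau)$, which gives the first bound. The largest Euclidean ball in $B^*$ centered at the origin touches the boundary of $B^*$. The cap at a point of contact contains a spherical cap of relative depth $1/\tau$. This gives the second bound, and settles the case $q=2$.

If $B^*$ is a polytope, a cap parallel to a facet has volume $\Omega(1/\tau)$. If $1<p<2$, let $e$ be the first coordinate vector. Then $\Gamma(e)$ contains the box
$$1-\tfrac1\tau\le k_1\le1-\tfrac1{2\tau},\qquad|k_i|\le(2n\tau)^{-(1-1/p)}\quad(i\ge2),$$
whose volume is $\Omega(\tau^{-\nu})$. **q.e.d.**

### 2.2. Assumptions

Let $S=[-1,1]^n$, $C=[0,1]^m$ and $W=[0,1]^d$, with $m\ge1$. When $d=0$, the set $W$ is a single point and the system is deterministic. The function $f$ takes values in $S$. To avoid boundary effects, we assume that the data are defined for all states in the larger cube $2S$. They satisfy:

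**A.1:** $|g(x,u)-g(x',u')|\le K(\|x-x'\|+|u-u'|)$.

**A.2:** $\|f(x,u,w)-f(x',u',w')\|\le L\|x-x'\|+K(|u-u'|+|w-w'|)$.

**A.3:** $Q(\cdot|x,u)$ is a probability density on $W$, bounded by $K$, and
$$\int_W|Q(w|x,u)-Q(w|x',u')|\,dw\le K(\|x-x'\|+|u-u'|).$$

Equation (1.2) then has a unique continuous solution $J^*$ on $S$, which is the optimal cost over all policies [6].

We consider two classes of problems. In the *independent case*, $Q$ does not depend on $(x,u)$; deterministic systems belong to this class. In the *general case*, $d\ge1$ and any $Q$ satisfying A.3 is allowed. We set
$$\beta=1\ \text{ in the independent case},\qquad\beta=H\ \text{ in the general case}.$$

We always take $\alpha\in[1/2,1)$. For the lower bounds, we assume that $K\ge K_0$, where $K_0$ depends only on $n$ and the norm. When $L\le1$, we assume that $L\ge L_0$ for a fixed $L_0>0$, and we use
$$\tau=\frac1{1-\alpha L}.$$
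Note that $1-\alpha\le1/\tau$ and $1-L\le1/\tau$.

The letter $c$ denotes positive constants that may change from line to line. These, and the constants in $O$, $\Omega$ and $\Theta$, depend only on $n,m,d,K$, the norm, and either $L_0$ (when $L\le1$) or $L$ (when $L>1$).

### 2.3. Model of Computation

An algorithm knows $Q$ and all of the above parameters. It learns about $f$ and $g$ through *samples*: it names a triple $(x,u,w)$ and receives $f(x,u,w)$ and $g(x,u)$. Each triple may depend on the earlier answers. The output is a function $J$ on $S$, and the error is $\|J-J^*\|_\infty$. Algorithms are deterministic unless we say otherwise.

For either class of problems, $\operatorname{err}(\alpha,N)$ is the infimum of the worst-case errors of algorithms that use at most $N$ samples. Similarly, $N(\alpha,\epsilon)$ is the least number of samples with which error at most $\epsilon$ can be guaranteed.

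## 3. DISCRETIZATION PROCEDURES

### 3.1. Choice of the Sample Points

A finite set $X\subset2S$ is called a *$(\Delta,\gamma)$-relay set* if for all $x,y\in S$ there is some $z\in X$ such that
$$\|x-z\|+\|z-y\|\le\max\{\|x-y\|,\Delta\}+\gamma.\tag{3.1}$$
A uniform grid of spacing $h$ is a $(0,ch)$-relay set. Allowing $\Delta$ to be of order $\tau\gamma$ leads to smaller sets. We write $\lfloor\cdot\rfloor_h$ for the operation of rounding each coordinate down to a multiple of $h$.

Our first construction is explicit. Let $\delta\le D\le1$ be powers of $1/2$. The *wall set* $X(D,\delta)$ consists of the points of $S$ all of whose coordinates are multiples of $\delta$, and at least one of whose coordinates is a multiple of $D$.

**Lemma 3.1:** For a standard norm, $X(D,\delta)$ is a $(cD,\,c\delta^q/D^{q-1})$-relay set. In particular, if $\tau\gamma\le1$, there is a $(c\tau\gamma,c\gamma)$-relay set with $O(\gamma^{-n}\tau^{-\nu})$ points.

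**Proof:** If $\|x-y\|_\infty\le3D$, take $z=\lfloor x\rfloor_D$.

Otherwise, the middle third of the segment from $x$ to $y$ contains a point $z_0$ with a coordinate that is a multiple of $D$. The distance from $z_0$ to either endpoint exceeds $D$. Let $z=\lfloor z_0\rfloor_\delta$, $\zeta=z-z_0$, and $e=(y-x)/\|y-x\|$. The triangle inequality gives
$$\|x-z\|+\|z-y\|\le\|x-y\|-2D+\|De+\zeta\|+\|De-\zeta\|.\tag{3.2}$$
By Eq. (2.2), the right-hand side is at most $\|x-y\|+c\delta^q/D^{q-1}$.

The wall set has $O(D^{-1}\delta^{1-n})$ points. For the last assertion, choose $D\in(\tau\gamma/2,\tau\gamma]$, and let $\delta$ be the largest power of $1/2$ not exceeding $D\tau^{-1/q}$. **q.e.d.**

For an arbitrary norm, we use the following case of the $\varepsilon$-net theorem [10]. For any cube in $\mathbb R^n$ and any $a\in(0,1]$, there is a set of $O(a^{-1}\log(2/a))$ points that meets every ellipsoid lying in the cube and occupying at least a fraction $a$ of its volume.

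**Lemma 3.2:** For any norm, if $\tau\gamma\le1$, there is a $(4\tau\gamma,\gamma)$-relay set with $O(\gamma^{-n}v(\tau)\log(2\tau))$ points.

**Proof:** Let $D=\tau\gamma$. Cover $S$ by $O(D^{-n})$ cubes of side $D$, and enlarge each about its center to side $3D$.

Let $z_0\in S$ and let $e$ be a unit vector. By Lemma 2.1(a), the set $\{z\mid|z-z_0|_e\le\gamma\}$ lies within distance $D$ of $z_0$. It is thus contained in $2S$ and in one of the enlarged cubes. By Lemma 2.1(b), it contains an ellipsoid that occupies a fraction $\Omega(1/(\tau^nv(\tau)))$ of that cube.

Take a net for such ellipsoids in each enlarged cube, and let $X$ consist of the net points in $2S$. This set has the stated size.

Given $x\ne y$ in $S$, let $z_0$ be their midpoint and let $e=(y-x)/\|y-x\|$. Choose $z\in X$ such that $\zeta=z-z_0$ satisfies $|\zeta|_e\le\gamma$. If $\|x-y\|<2D$, the left-hand side of Eq. (3.1) is at most $4D$. The same is true for $x=y$, with any choice of $e$.

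If $\|x-y\|\ge2D$, then Eq. (3.2) holds. Since $|\zeta/D|_e\le1/\tau$, Lemma 2.1(c) bounds its right-hand side by $\|x-y\|+\gamma$. **q.e.d.**

### 3.2. The Discretized Problem

Let $X$ be a $(\Delta,\gamma)$-relay set and let $h\le1$ be a power of $1/2$. We sample at all triples $(z,u,w)$ such that $z\in X$ and $(u,w)$ lies on the grid of spacing $h$.

For each triple $(y,u,w)\in S\times C\times W$ on the grid of spacing $h$, choose a point $\tilde f(y,u,w)\in S$ such that
$$\|\tilde f(y,u,w)-f(z,u,w)\|\le L\|y-z\|,\qquad\forall z\in X.\tag{3.3}$$
These constraints involve only sampled values. They are feasible, since $f(y,u,w)$ satisfies them.

Let $\tilde g(y,u)=g(z,u)$, where $z$ is any point of $X$ within distance $\Delta+\gamma$ of $y$. Such a point exists by Eq. (3.1) with $x=y$.

Define $f_h$ and $g_h$ everywhere by rounding the arguments of $\tilde f$ and $\tilde g$. Let $Q_h(\cdot|y,u)=Q(\cdot|\lfloor y\rfloor_h,\lfloor u\rfloor_h)$. These data define a problem with finitely many distinct states and controls. We denote its optimal cost function, which is piecewise constant on $S$, by $J_h^*$.

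### 3.3. Discretization Error Bounds

**Theorem 3.1:**

a) If $L\le1$, then $\|J^*-J_h^*\|_\infty\le c\beta H\big(\Delta+\tau(\gamma+h)\big)$.

b) If $L>1$ and $\Delta=0$, then $\|J^*-J_h^*\|_\infty\le c\sum_{t\ge0}\alpha^t\min\{1,(\gamma+h)L^t\}$.

**Proof:** Put $a=\gamma+h$. Given $x,y\in S$, choose $z$ as in Eq. (3.1) for the pair $x,\lfloor y\rfloor_h$. Compare both $f(x,u,w)$ and $f_h(y,u,w)$ with $f(z,\lfloor u\rfloor_h,\lfloor w\rfloor_h)$. Assumption A.2 and Eq. (3.3) give
$$\begin{aligned}\|f(x,u,w)-f_h(y,u,w)\|&\le2Kh+L\big(\|x-z\|+\|z-\lfloor y\rfloor_h\|\big)\\&\le L\max\{\|x-y\|,\Delta\}+c'a,\end{aligned}\tag{3.4}$$
for some constant $c'$.

Define
$$\omega(r)=\sup\{|J^*(x)-J_h^*(y)|\mid x,y\in S,\ \|x-y\|\le r\}.$$
Both cost functions take values in $[H\min g,H\max g]$, an interval of length $O(H)$. Hence $\omega\le cH$.

Let $r\ge\Delta+a$ and $\|x-y\|\le r$. For each $u$, the costs $g(x,u)$ and $g_h(y,u)$ differ by at most $cr$. The densities $Q(\cdot|x,u)$ and $Q_h(\cdot|y,u)$ coincide in the independent case. In the general case they differ by at most $cr$ in $L^1$, so replacing one by the other changes an expectation of $J_h^*$ by at most $cHr$. Subtracting the two Bellman equations and using Eq. (3.4), we obtain
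$$\omega(r)\le c\beta r+\alpha\,\omega(Lr+c'a),\qquad r\ge\Delta+a.\tag{3.5}$$

For (a), let $r_t=\Delta+a+c'a\sum_{j<t}L^j$. Then $Lr_t+c'a\le r_{t+1}$, and iterating Eq. (3.5) yields
$$\omega(r_0)\le c\beta\sum_t\alpha^tr_t\le c\beta H(\Delta+a+c'a\tau).$$

For (b), let $r_0=a$ and $r_{t+1}=Lr_t+c'a$, so that $r_t\le caL^t$. Let $T$ be the first $t\ge0$ with $aL^t\ge1$. After $T$ iterations of Eq. (3.5),
$$\omega(a)\le c\beta\sum_{t<T}a(\alpha L)^t+cH\alpha^T.$$
If $\alpha<L^{-1/2}$, then $\beta$ is bounded by a constant and this is the desired estimate. Otherwise $\alpha L\ge L^{1/2}$. The sum is then $O(\alpha^T)$, and $\omega(a)=O(H\alpha^T)=O(\sum_{t\ge T}\alpha^t)$. **Q.E.D.**

### 3.4. Remarks

1. The reconstruction $\tilde f$ need not be Lipschitz continuous, so we use no extension theorem. It may differ from $f$ by an amount of order $\Delta$, which is $\tau$ times the error per step that the usual analysis permits.

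2. The saving is in the number of samples. The states of the discretized problem still form a full grid.

## 4. PROBLEMS THAT CANNOT BE DISTINGUISHED

In each example of this section, $g$ and $Q$ are fixed and only $f$ is perturbed. In Subsections 4.1–4.3 we assume that $L\le1$.

### 4.1. A Family of Perturbed Systems

Fix a unit vector $e$, and let $\ell$ and $\mathcal E$ be as in Eq. (2.1). Since $\ell+\mathcal E\subset B^*$, and by Lemma 2.1,
$$|\ell(y)|+\|y\|_{\mathcal E}\le\|y\|\le2n\tau\|y\|_{\mathcal E},\qquad\frac1{2n\tau}\le\|e\|_{\mathcal E}\le\frac1{2\tau}.\tag{4.1}$$
Let $\mu=\ell(e)$. Both numbers $\mu\pm\|e\|_{\mathcal E}$ lie in $[1-1/\tau,1]$. Therefore $\mu\ge1/(2n)$ and $1/(2n\tau)\le1-\mu\le1/\tau$. Put
$$\lambda_1=\tfrac78L\mu,\qquad\lambda=\tfrac18L+\lambda_1.$$
Since $1-\lambda=(1-L)+\frac78L(1-\mu)$, we have
$$c\le\lambda_1\le\lambda,\qquad\frac1{3n\tau}\le1-\lambda\le\frac2\tau.\tag{4.2}$$

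We measure the distance between triples by
$$\rho\big((x,u,w),(x',u',w')\big)=\max\{\|x-x'\|_{\mathcal E},\,|u-u'|,\,|w-w'|\}.$$
A *perturbation of height $\gamma$* is a function $\varphi(x,u,w)$ with values in $[0,\gamma]$ that is 1-Lipschitz with respect to $\rho$. For a set $Z$ of triples, let
$$Z_\gamma=\{(x,u,w)\in S\times C\times W\mid\rho((x,u,w),Z)<3n\gamma\}.$$
If $Z$ has at most $N$ elements, Lemma 2.1(b) gives
$$\operatorname{vol}Z_\gamma\le cN\gamma^s/\operatorname{vol}\Gamma(e).\tag{4.3}$$

Next, we arrange for a single control coordinate to move the state in all directions. Let $b_1,\dots,b_{n-1}$ be an orthogonal basis of $\ker\ell$ with $\|b_i\|=1$, and let $b_n=(1-\lambda)e$. The distance from $e$ to $\ker\ell$ is at least $\mu$, so $|\det(b_1,\dots,b_{n-1},e)|\ge c$.

Let $I_i=[(i-1)/n,\,i/n]$. Let $\chi_i(u)$ be half the distance from the first coordinate of $u$ to $\mathbb R\setminus I_i$. Define
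$$b(u)=\sum_{i=1}^n\chi_i(u)\,b_i.\tag{4.4}$$
At most one term is nonzero, and $\|b(u)\|\le1/4$.

Let $\Pi$ be the projection of $\mathbb R$ onto $[-1/2,1/2]$. Our basic system is
$$F_\varphi(x,u,w)=\tfrac18Lx+\tfrac78L\,\Pi\big(\ell(x)+\varphi(x,u,w)\big)\,e+b(u).\tag{4.5}$$

**Lemma 4.1:** Let $\varphi$ be a perturbation of height $\gamma\le1/(30n\tau)$, and write $\xi=\ell(x)$.

a) $F_\varphi$ takes values in $S$ and satisfies A.2.

b) The region $0\le\xi\le2/5$ is invariant, and in this region
$$\xi_{t+1}=\lambda\xi_t+\lambda_1\varphi(x_t,u_t,w_t)+\ell(b(u_t)).\tag{4.6}$$

c) Let $x_t$ and $\bar x_t$ be trajectories of $F_\varphi$ and $F_0$, with the same controls and the same initial state in that region. Then $\|x_t-\bar x_t\|\le3n\tau\gamma$ and $\|x_t-\bar x_t\|_{\mathcal E}\le2n\gamma$.

All three statements remain true if the term $i=n$ is omitted from Eq. (4.4).

**Proof:** The three terms of Eq. (4.5) have sup-norm at most $1/4$, $1/2$ and $1/4$. By Eq. (4.1), the function $\ell+\varphi$ is 1-Lipschitz in $x$. Hence $F_\varphi$ is $L$-Lipschitz in $x$. Its Lipschitz constants in $u$ and $w$ are at most 2. This proves (a).

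We have $\gamma\le(1-\lambda)/10$ and $0\le\ell(b(u))\le(1-\lambda)/4$. Thus $\Pi$ has no effect in the region, which gives Eq. (4.6). Invariance follows because $1/10+1/4<2/5$.

Finally, $x_t-\bar x_t=\theta_te$, where $\theta_0=0$ and $\theta_{t+1}=\lambda\theta_t+\frac78L\varphi(x_t,u_t,w_t)$. So $0\le\theta_t\le\gamma/(1-\lambda)\le3n\tau\gamma$, and (c) follows from Eq. (4.1). **q.e.d.**

We will use a *random periodic control*. Choose $u_0$ uniformly in $C$. For $i=1,\dots,n$, choose $u_{-i}$ uniformly among the controls whose first coordinate lies in $I_i$. These choices are independent, and the sequence is extended to all integer times with period $n+1$. The variable $\chi_i(u_{-i})$ is uniform on $[0,1/(4n)]$, and $\chi_j(u_{-i})=0$ for $j\ne i$.

### 4.2. The Independent Case

**Lemma 4.2:** There are constants $c_1,c_2,c_3>0$ with the following property. Suppose that $\tau\gamma\le c_1$ and $\operatorname{vol}Z_\gamma\le c_2$. Then, for any noise density $Q(w)\le K$, there are two problems whose data agree on $Z$ and whose optimal costs differ by at least $c_3H\tau\gamma$ at some state.

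**Proof:** Let $\varphi=\min\{\gamma,\rho(\cdot,Z)\}$. We compare the dynamics $F_0$ and $F_\varphi$, which agree on $Z$. Let $\sigma=1/(1-\alpha\lambda)$, so that $\sigma\ge\tau/3$ and $\sigma(1-\lambda)\le1$. In both problems, take
$$g(x,u)=-\ell(x)+\alpha\sigma\,\ell(b(u)).$$
This function satisfies A.1.

Write $\varphi_t=\varphi(x_t,u_t,w_t)$. By Eq. (4.6),
$$g(x_t,u_t)-\alpha\sigma\xi_{t+1}=-\sigma\xi_t-\alpha\sigma\lambda_1\varphi_t.$$
Hence, for an initial state in the invariant region, the cost of any policy is
$$-\sigma\xi_0-\alpha\sigma\lambda_1\,E\sum_t\alpha^t\varphi_t.\tag{4.7}$$
In particular, the unperturbed problem has optimal cost $-\sigma\xi_0$.

In the invariant region, $F_0(x,u,w)=Ax+b(u)$. Here $A$ is linear, $Ae=\lambda e$, and $Ab_i=(L/8)b_i$ for $i<n$. Under the random periodic control, this system has the periodic trajectory
$$\bar x_t=\sum_{j\ge1}A^{j-1}b(u_{t-j}).$$
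It lies in $S$ and in the invariant region, being a limit of trajectories started at the origin.

Condition on $u_0$, and expand $\bar x_0$ in the basis $b_1,\dots,b_{n-1},e$. The $i$th coordinate is a constant plus a multiple of $\chi_i(u_{-i})$. For $i<n$, the multiplier is at least $(L/8)^{i-1}$. For $i=n$, it is
$$\frac{(1-\lambda)\lambda^{n-1}}{1-\lambda^{n+1}}\ge\frac{\lambda^{n-1}}{n+1}.$$
It follows that $(\bar x_0,u_0)$ has a density bounded by a constant.

Now apply the same control to $F_\varphi$, starting from $\bar x_0$. Let $t$ be a multiple of $n+1$. Then $(\bar x_t,u_t,w_t)=(\bar x_0,u_0,w_t)$ has a bounded density. If $c_2$ is small, this triple lies outside $Z_\gamma$ with probability at least $1/2$. In that event, Lemma 4.1(c) shows that $\varphi_t=\gamma$. Averaging over the control as well as the noise, we get
$$E\sum_t\alpha^t\varphi_t\ge\frac{\gamma}{2(1-\alpha^{n+1})}\ge\frac{H\gamma}{2(n+1)}.$$
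Some realization of the control attains this bound, and Eq. (4.7) completes the proof. **q.e.d.**

### 4.3. The General Case

We now gain a further factor of $H$, by letting the displacement of the state change the probability of absorption. This probability oscillates rapidly with the state, but its phase is preserved by the unperturbed motion. As a result, $J^*$ is highly sensitive on a constant fraction of the state space.

**Lemma 4.3:** Let $d\ge1$. There are constants $c_1,c_2,c_3>0$ with the following property. There is a problem in the general class such that, whenever $H\tau\gamma\le c_1$ and $\operatorname{vol}Z_\gamma\le c_2$, its dynamics can be changed outside $Z$, within the class, so as to change the optimal cost by at least $c_3H^2\tau\gamma$ at some state.

**Proof:** *The construction.* By Eq. (4.2), $2\pi/\ln(1/\lambda)\le6\pi nH$. We can therefore choose $\kappa\in[10H,(10+6\pi n)H]$ so that $\kappa\ln\lambda$ is a multiple of $2\pi$. Define
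$$p(\xi)=\begin{cases}\min\{1,\ \xi(1+\sin(\kappa\ln\xi))/H\},&\xi>0,\\ \min\{1,\ 2n|\xi|\},&\xi\le0.\end{cases}$$
The Lipschitz constant of $p$ is bounded in terms of $n$. On $[0,2/5]$, we have $p\le1/H$ and $p(\lambda\xi)=\lambda p(\xi)$. With $\xi=\ell(x)$, let $g=1$ for $\xi\ge0$, and $g=1-p(\xi)$ for $\xi<0$.

Let $W_0,W_1,W_2$ be the parts of $W$ on which the first coordinate $w^1$ lies in $[0,\frac15]$, $[\frac25,\frac35]$ and $[\frac45,1]$, respectively. Put $\eta=1/(2\tau)$. The noise is uniform on each of these sets, and we specify the transitions as follows.

| noise | probability | next state |
|---|---|---|
| $W_0$ (continue) | $(1-p(\xi))(1-\eta)$ | $F_\varphi(x,u,w)$, omitting the term $i=n$ in Eq. (4.4) |
| $W_1$ (restart) | $(1-p(\xi))\,\eta$ | $(w^1-\frac15)\,e$ |
| $W_2$ (stop) | $p(\xi)$ | $-e$ |

For the remaining values of $w$, we take convex combinations of adjacent maps, with weights linear in $w^1$. Assumptions A.1–A.3 hold for every perturbation $\varphi$ as in Lemma 4.1, provided that $K\ge K_0$.

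Since $\mu\ge1/(2n)$, the state $-e$ is absorbing and has zero cost. A restart leads to the state $Ue$, where $U$ is uniform on $[\frac15,\frac25]$.

*The unperturbed cost.* Let $\varphi=0$. The control does not affect $\xi$, so all policies have the same cost $V(\xi)$ for $\xi\in[0,2/5]$. The probability of stopping at any step is at most $1/H$. Hence $V\ge1/(1-\alpha^2)\ge H/2$.

Let $\bar V=EV(\mu U)$. Since $p(\lambda\xi)=\lambda p(\xi)$, we have $V(\xi)=\Phi(p(\xi))$, where $\Phi$ is the unique bounded solution on $[0,1/H]$ of
$$\Phi(y)=1+\alpha(1-y)\big[(1-\eta)\Phi(\lambda y)+\eta\bar V\big].$$
The constant $1/(1-\alpha^2)$ is a subsolution, so $\Phi\ge H/2$. For $y<y'$,
$$\begin{aligned}\Phi(y)-\Phi(y')={}&\alpha(y'-y)\big[(1-\eta)\Phi(\lambda y)+\eta\bar V\big]\\&+\alpha(1-y')(1-\eta)\big[\Phi(\lambda y)-\Phi(\lambda y')\big].\end{aligned}$$
We iterate this identity. Using $1-y'\ge\alpha$ and $1-\alpha^2(1-\eta)\lambda\le5/\tau$, we find
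$$\Phi(y)-\Phi(y')\ge\frac{\alpha H}2\cdot\frac{y'-y}{1-\alpha^2(1-\eta)\lambda}\ge\frac{H\tau}{20}\,(y'-y).\tag{4.8}$$

*The perturbation.* Let $G=\{\xi>0\mid\cos(\kappa\ln\xi)>1/2\}$, and let $\psi(\xi)$ be the distance from $\xi$ to the complement of $G$. On $G\cap[0,2/5]$, we have $p'\ge\kappa/(2H)\ge1$. Since $\lambda G=G$, we also have $\psi(\lambda\xi)=\lambda\psi(\xi)$. Define
$$\varphi=\min\Big\{\gamma,\ \rho(\cdot,Z),\ \frac{\psi(\ell(x))}{2n\tau}\Big\}.$$
By Eq. (4.1), this is a perturbation of height $\gamma$. It vanishes on $Z$.

Because $\lambda_1\varphi\le\psi(\lambda\xi)$, the interval $(\lambda\xi,\lambda\xi+\lambda_1\varphi)$ lies in $G$. Equation (4.8) then gives
$$V(\lambda\xi)-V(\lambda\xi+\lambda_1\varphi)\ge cH\tau\varphi,\qquad\xi\in[0,2/5].\tag{4.9}$$

Start the perturbed system at $Ue$, and apply the random periodic control. We can generate the trajectory in two stages. First we run a *free* process, which continues or restarts with probabilities $1-\eta$ and $\eta$. Then we stop it at each time $t$ with probability $p(\xi_t)\le1/H$. Given the free process, the probability of surviving the first $t+1$ transitions is at least $\alpha^{t+1}$.

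We telescope the equation for $V$ along the perturbed trajectory and use Eq. (4.9). This shows that the expected cost is smaller than $\bar V$ by at least
$$cH\tau\sum_t\alpha^{2t+2}\,E\big[\varphi_t\,\mathbf 1\{w_t\in W_0\}\big],\tag{4.10}$$
where the expectation refers to the free process.

*How often the perturbation acts.* Let $t$ be a positive multiple of $n+1$. Let $t-j$ be the last time, up to and including $t$, at which the state resulted from a restart; time zero counts as such a time. The event
$$\mathcal A=\{n\le j\le n+\tau,\ w_t\in W_0\}$$
has probability at least $(1-\eta)^{n+1}(1-\exp(-1/2))\ge c$.

Condition on $\mathcal A$ and on $j$. Without the perturbation, the state at time $t$ would be
$$\bar x_t=\lambda^jUe+\sum_{k=1}^j(L/8)^{k-1}b(u_{t-k}),$$
where $U$ is the last restart variable and the sum lies in $\ker\ell$. By Eq. (4.2), $\lambda^j\ge c$. As in the proof of Lemma 4.2, the triple $(\bar x_t,u_t,w_t)$ has a bounded conditional density, with $U$ now supplying the coordinate along $e$. Its probability of lying in $Z_\gamma$ is therefore $O(c_2)$.

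Let $\bar\xi_t=\ell(\bar x_t)=\lambda^j\mu U$. Then $\kappa\ln\bar\xi_t$ equals $\kappa\ln(\mu U)$ modulo $2\pi$. The latter variable ranges over an interval of length $\kappa\ln2>4\pi$, on which its density varies by a factor of 2. So $\cos(\kappa\ln\bar\xi_t)\ge3/4$ with probability at least an absolute constant.

In that event, $\psi(\bar\xi_t)\ge c\bar\xi_t/\kappa\ge c/H$. By Lemma 4.1(c), $|\xi_t-\bar\xi_t|\le3n\tau\gamma$. If $c_1$ is small, it follows that $\psi(\xi_t)\ge2n\tau\gamma$.

If $c_2$ is also small, then with conditional probability bounded away from zero this event occurs and $(\bar x_t,u_t,w_t)\notin Z_\gamma$. We then have $\varphi_t=\gamma$. Thus the expectation in Eq. (4.10) is $\Omega(\gamma)$ for every positive multiple $t$ of $n+1$, and the whole expression is $\Omega(H^2\tau\gamma)$. Some realization of the initial state and the control attains this improvement. **q.e.d.**

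### 4.4. Expanding Dynamics

**Lemma 4.4:** Let $L>1$. There is a problem in the independent class with the following property. For every set $Z$ of at most $N$ triples, the dynamics can be changed outside $Z$, within the class, so as to change the optimal cost at some state by $\Omega\big(\sum_t\alpha^t\min\{1,N^{-1/s}L^t\}\big)$.

**Proof:** Choose a unit vector $e$ and some $k\in B^*$ with $k(e)=1$. Let the noise be uniform, let $g=-k(x)$, and let
$$f(x,u,w)=\min\big\{1,\max\{Lk(x),\varphi(x,u,w)\}\big\}\,e.$$
The unperturbed problem has $\varphi=0$. In the perturbed problem, $\varphi$ is the minimum of $\gamma$ and the distance to $Z$ in the metric $\max\{\|x-x'\|,|u-u'|,|w-w'|\}$. Both problems satisfy A.1–A.3.

Choose $(x_0,u_0)$ uniformly in $S\times C$, subject to $k(x_0)\le0$. In the unperturbed system, $x_t=0$ for all $t\ge1$. If $\gamma=cN^{-1/s}$ with $c$ small, then $\varphi(x_0,u_0,w_0)=\gamma$ with probability at least $1/2$. In that event, the perturbed system satisfies $k(x_{t+1})\ge\min\{1,\gamma L^t\}$ for all $t\ge0$. In every event, $k(x_{t+1})\ge0$. The result follows by averaging. **q.e.d.**

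## 5. THE NUMBER OF SAMPLES REQUIRED

### 5.1. Upper and Lower Bounds

**Theorem 5.1:** Suppose that A.1–A.3 hold, with $K\ge K_0$ and $L\in[L_0,1]$. There is a constant $\epsilon_0>0$ such that, for all $\alpha\in[1/2,1)$ and $\epsilon\le\epsilon_0$,
$$N(\alpha,\epsilon)=\Omega\Big(\Big(\frac{\beta H\tau}\epsilon\Big)^sv(\tau)\Big),\qquad N(\alpha,\epsilon)=O\Big(\Big(\frac{\beta H\tau}\epsilon\Big)^sv(\tau)\log(2\tau)\Big).$$
For a standard norm,
$$N(\alpha,\epsilon)=\Theta\Big(\Big(\frac{\beta H\tau}\epsilon\Big)^s\tau^{-\nu}\Big),$$
with $\nu$ as in Eq. (2.3). The upper bounds are attained without adaptivity.

**Proof:** For the upper bounds, let $\gamma=h$ be a power of $1/2$ of order $c\epsilon/(\beta H\tau)$, with $c$ small. Take $X$ from Lemma 3.2, or from Lemma 3.1 if the norm is standard. By Theorem 3.1(a), the error is at most $\epsilon$. The number of samples is $O(|X|h^{-(m+d)})$.

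For the lower bound, choose $e$ so that $\operatorname{vol}\Gamma(e)=v(\tau)$. Run an algorithm that uses at most $N$ samples on the unperturbed problem of Lemma 4.2 or Lemma 4.3, as appropriate. Let $Z$ be the set of triples that it samples.

Put $\gamma=3\epsilon/(c_3\beta H\tau)$. Then $\beta\tau\gamma\le c_1$ if $\epsilon_0$ is small. If $N$ is below a small multiple of $\gamma^{-s}v(\tau)$, Eq. (4.3) gives $\operatorname{vol}Z_\gamma\le c_2$. The algorithm then returns the same function for two problems whose optimal costs differ somewhere by at least $3\epsilon$, so it fails on one of them. For a standard norm, we conclude with Lemma 2.2. **Q.E.D.**

By Lemma 2.2, no norm requires fewer samples than the Euclidean norm, up to a constant factor.

**Theorem 5.2:** Suppose that A.1–A.3 hold, with $K\ge K_0$ and a fixed $L>1$. In both the independent and the general case, uniformly in $\alpha\in[1/2,1)$ and $N\ge1$,
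$$\operatorname{err}(\alpha,N)=\Theta\Big(\sum_{t\ge0}\alpha^t\min\{1,N^{-1/s}L^t\}\Big).$$

**Proof:** For the upper bound, apply Theorem 3.1(b) to a uniform grid with spacing of order $N^{-1/s}$. If $N$ is too small to allow any such grid, one sample of $g$ gives error $O(H)$, which suffices. The lower bound follows from Lemma 4.4, with $Z$ the set sampled on the unperturbed problem. **Q.E.D.**

For fixed $\alpha$, the number of samples is thus of order $\epsilon^{-s}$ if $\alpha L<1$, of order $(\epsilon^{-1}\log(1/\epsilon))^s$ if $\alpha L=1$, and of order $\epsilon^{-s\ln L/|\ln\alpha|}$ if $\alpha L>1$.

### 5.2. Randomized Algorithms

**Corollary 5.1:** If $d=0$, the lower bounds of Theorems 5.1 and 5.2 also hold for randomized algorithms that use at most $N$ samples and meet the error bound with probability at least $2/3$ on every problem.

**Proof:** In the proof of Lemma 4.2, use instead the perturbation
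$$\varphi=\min\Big\{\gamma,\ \max\big\{0,\ 3n\gamma-\rho(\cdot,(\bar x_0,u_0))\big\}\Big\}.$$
By Lemma 4.1(c), $\varphi_t=\gamma$ at all multiples of $n+1$. So, for every realization of the periodic control, the optimal cost at $\bar x_0$ changes by $\Omega(H\tau\gamma)$.

The pair $(\bar x_0,u_0)$ has a bounded density. Hence a run on the unperturbed problem samples a point with $\varphi>0$ with probability $O(N\gamma^s/v(\tau))$. If this is less than $1/3$, the same is true for some fixed realization of the control. For that realization, the runs on the two problems, with the same random choices, coincide with probability greater than $2/3$. They cannot both succeed with probability $2/3$ when the two optimal costs differ by more than twice the permitted error.

For $L>1$, use the same argument in Lemma 4.4, with a single peak of height $\gamma$ at the random point $(x_0,u_0)$. **q.e.d.**

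### 5.3. Uniform Grids Are Not Optimal

**Corollary 5.2:** Consider the independent case with the sup-norm, $n\ge2$, $K\ge K_0$ and $L\in[L_0,1]$. Suppose that an algorithm samples only at states in $h\mathbb Z^n$, where $h\le1$. Then its worst-case error is $\Omega(H\min\{1,\tau h\})$, even if it uses every control and every noise value at those states.

**Proof:** Let $e=(1,\dots,1)$, and let $Z$ be the set of all triples whose state is in $h\mathbb Z^n$. The cap $\Gamma(e)$ contains every coordinate functional. Therefore $|y_1-y_2|\le|y|_e\le2n\|y\|_{\mathcal E}$.

It follows that, on $Z_\gamma$, the difference $x_1-x_2$ is within $6n^2\gamma$ of a multiple of $h$. So $\operatorname{vol}Z_\gamma=O(\gamma/h)$. Apply Lemma 4.2 with $\gamma=c\min\{h,1/\tau\}$. **q.e.d.**

A uniform grid thus needs $\Omega((H\tau/\epsilon)^s)$ points, however the samples are processed. A wall set needs fewer by a factor of order $\tau$, which equals $1/(1-\alpha)$ when $L=1$.

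### 5.4. Relation to Earlier Work

1. Upper bounds for uniform grids are classical. See [11] and [15] for Lipschitz models, and [7] for the Hölder regularity that appears when expansion outweighs discounting. Theorem 3.1(b) is an estimate of this familiar kind. To our knowledge, the factor $v(\tau)$, the sample sets that attain it, and the matching lower bounds are new.

2. Belomestny [4] studies the estimation of one value of $J^*$ from a simulator, for two actions and nonexpansive dynamics. He determines the logarithm of the cost within a constant factor. In [5], he finds exact exponents of $1/\epsilon$ for a fixed discount factor. These models differ from ours, and the results do not identify the power of $H$. The idea of hiding a perturbation along a periodic trajectory, which we use in Lemma 4.2, appears in [4].

3. Perturbing the data away from the samples is the standard adversary argument ([8], [17]). The factor $H^2$ in [8] is also obtained by changing a small probability of absorption. In Lemma 4.3 the density is known, so this probability can be changed only by displacing the state.

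4. Wall sets resemble the portals of Arora [1]. In the Euclidean case, their spacing is that of the Steiner points used for spanners by Le and Solomon [13]. Nets that meet all convex sets of a given volume are studied in [16]. The reciprocity between the volumes of caps and of their polars is used for polytope approximation in [2].

## 6. MULTIGRID SUCCESSIVE APPROXIMATION

We now count arithmetic operations and comparisons on real numbers, as in [9]. We assume that the probability of a grid cell of $W$ under $Q(\cdot|x,u)$ is available at unit cost. One iteration of successive approximation on the grid of spacing $h$ then takes $O(h^{-s})$ operations.

**Theorem 6.1:** For the sup-norm, the upper bounds of Theorems 5.1 and 5.2 are attained by algorithms that use $O(H\tau N)$ and $O(HN)$ operations, respectively, where $N$ is the number of samples.

**Proof:** Let $h_f$ be the final grid spacing. If $L>1$, let $T=1$. If $L\le1$, let $T$ be the power of 2 in $[\tau,2\tau)$. We use the wall set $X=X(Th_f,h_f)$, so that $N=\Theta(h_f^{-s}/T)$. For $T=1$, this is the full grid.

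McShane's formula [14] gives a solution of Eq. (3.3), one coordinate at a time:
$$\tilde f_i(y,u,w)=\min\Big\{1,\ \min_{z\in X}\big[f_i(z,u,w)+L\|y-z\|_\infty\big]\Big\}.$$
Consider a shortest grid path from $y$ to $z$, with diagonal steps allowed. It meets $X$ within $T$ steps. By A.2, the meeting point gives a value no larger than $z$ does. The inner minimum can therefore be computed by $T$ sweeps, in each of which every grid point is compared with its neighbors. This takes $O(Th_f^{-s})$ operations.

We now apply the one-way multigrid method of [9], with $h=1,\frac12,\dots,h_f$. By Theorem 3.1, $\|J^*-J_h^*\|_\infty\le R(h)$, where
$$R(h)=c\beta H\tau h\quad(L\le1),\qquad R(h)=c\sum_t\alpha^t\min\{1,hL^t\}\quad(L>1).$$
In both cases, $R(2h)\le2R(h)$.

We maintain an estimate within $R(h)$ of $J_h^*$. At $h=1$, we may use $H$ times any sampled value of $g$, provided that $c$ is large enough. On passing from $2h$ to $h$, the error of the estimate is at most $2R(2h)+R(h)\le5R(h)$. It is reduced to $R(h)$ by $\lceil H\ln5\rceil$ iterations.

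The final estimate is within $2R(h_f)$ of $J^*$. The work at successive levels forms a geometric series, whose sum is $O(Hh_f^{-s})=O(HTN)$. **Q.E.D.**

## 7. OPEN PROBLEMS AND CONCLUSIONS

### 7.1. Open Problems

a) We do not know whether the logarithm in Theorem 5.1 is needed for some norm.

b) Theorem 6.1 leaves a gap between operations and samples in the dependence on $\alpha$. For other norms, we have not estimated the cost of solving Eq. (3.3).

c) The constants in Theorem 5.2 depend on $L$. The regime in which $L\downarrow1$ and $\alpha\uparrow1$ simultaneously is not covered.

d) Our lower bounds use a continuum of controls. In the presence of noise, they apply only to deterministic algorithms.

### 7.2. Conclusions

For problems given by a Lipschitz dynamical equation, uniform grids use the optimal number of samples, up to a constant, for every fixed $L\ne1$. For nonexpansive systems with $\alpha$ close to 1, this is no longer true. The best discretization then depends on the norm in which the system is nonexpansive, and its size is governed by the largest cap of the dual unit ball.

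## REFERENCES

[1] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, 45, 1998.

[2] S. Arya, G. D. da Fonseca, and D. M. Mount, "Polytope approximation and the Mahler volume," *Proc. ACM–SIAM Symposium on Discrete Algorithms*, 2012.

[3] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Invent. Math.*, 115, 1994.

[4] D. Belomestny, "The cost of solving a discounted Bellman equation at one state," arXiv:2612.24076, 2026.

[5] D. Belomestny, "When does noise make optimal planning easier?," arXiv:2612.32437, 2026.

[6] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, 1978.

[7] I. Capuzzo Dolcetta and H. Ishii, "Approximate solutions of the Bellman equation of deterministic control theory," *Appl. Math. Optim.*, 11, 1984.

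[8] C.-S. Chow and J. N. Tsitsiklis, "The complexity of dynamic programming," *J. Complexity*, 5, 1989.

[9] C.-S. Chow and J. N. Tsitsiklis, "An optimal multigrid algorithm for discrete-time stochastic control," report, Laboratory for Information and Decision Systems, MIT. A revised version appeared in *IEEE Trans. Automatic Control*, 36, 1991. Section numbers refer to the report.

[10] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, 2, 1987.

[11] K. Hinderer, "Lipschitz continuity of value functions in Markovian decision processes," *Math. Methods Oper. Res.*, 62, 2005.

[12] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, Interscience, 1948.

[13] H. Le and S. Solomon, "Truly optimal Euclidean spanners," *Proc. IEEE Symposium on Foundations of Computer Science*, 2019.

[14] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, 40, 1934.

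[15] N. Saldi, S. Yüksel, and T. Linder, "On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces," *Math. Oper. Res.*, 42, 2017.

[16] Y. Solomon and B. Weiss, "Dense forests and Danzer sets," *Ann. Sci. École Norm. Sup.*, 49, 2016.

[17] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.
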